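# The Least Possible Bias of an Encoded Ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract.** Encoded ensembles attribute the output of a diffusion model to its training data by discarding the ensemble members that saw a given point. The training splits must be coordinated so that no other point is discarded along with it, and this coordination biases the ensemble. For $N$ training points, an even number $n$ of models and $M=\binom{n}{n/2}\ge 2N$ available codes, Dai and Gifford bounded the bias by $O(N^2/M)$. Here we show that under the same hypotheses the bias can be made zero. For every even $n\ge16$ we then determine the least possible worst-case bias exactly, over the entire feasible range $N\le M$. For outputs bounded by $C$ it equals $4C\Pr(\mathrm{Bin}(N,1/2)>M/2)$. One assignment of codes attains this value for the full ensemble and all of its ablations at once. We also bound the mean squared error and extend exact unbiasedness to the removal of several points.

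## 1 Introduction

Training data attribution asks how the output of a model would change if part of its training set were missing. For diffusion models, retraining once per point is too expensive. Dai and Gifford [1] proposed training a small ensemble instead. Each point receives a binary code that specifies which members see it, and a point is removed by ablating those members. Their main theorem guarantees that every other point survives an ablation. It also bounds the bias of the full and ablated ensembles relative to an ideal ensemble trained on all subsets of the data.

We determine how much bias the survival guarantee forces. None is forced while at most half of the available codes are in use. Beyond that point some bias is unavoidable, and we compute its exact amount. It remains negligible until only about $\sqrt N$ codes are left unused.

### 1.1 Related work

The closest result is Theorem 1 of [1]. With distinct codes of weight $n/2$ assigned uniformly at random, and $N\le M/2$, it bounds the bias by $\ln(16)C(N-1)^2/M$ before ablation and by $\ln(16)CN^2/M$ afterwards. The same authors develop ablation further in [2], where they list the joint removal of several sources as outside their analysis.

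Known results already sharpen this bound. A split under the uniform assignment is a sample without replacement from a two-colour urn. Its total variation distance from an independent sample is $O(N/M)$ by Diaconis and Freedman [3] and Ehm [4], and at most $(N-1)/M$ for $N\le M/2$ by Dümbgen, Samworth and Wellner [5]. We therefore take order $CN/M$ as the benchmark.

Independent random splits give unbiased influence estimates [6, 7], but do not guarantee survival. Murata et al. [8] obtain exact counterfactuals by training one component per source, whereas encoded ensembles use logarithmically many models.

Our constructions use several classical ideas: antithetic variates [9], random shifts of a fixed design [10], and Khinchin's representation of a decreasing density as a mixture of uniform ones. We also use the known fact that degree sequences of uniform hypergraphs are closed downward under majorization [11]. The lower bound rests on Sperner's theorem [12].

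### 1.2 Our Contributions

1. We remove the bias entirely under the hypotheses of [1], and show that this is impossible once $N>M/2$.
2. We find the exact optimal bias for every even $n\ge16$ and every feasible $N$. To our knowledge it was not previously known.
3. We show that for $N<M/2$ and $n\ge10$, the mean squared error is no worse than that of independent splits with one model fewer.
4. We give exactly unbiased ensembles from which any $k$ points can be ablated together.

## 2 Methods

### 2.1 Preliminaries

Let $X$ be the training set, with $N=|X|\ge2$. Except in Theorem 3, the number of models is $n=2h$. We write codes as sign vectors. Let $W_g$ be the set of vectors in $\{-1,1\}^{2g}$ with sum zero, let $c_g=|W_g|=\binom{2g}{g}$, and let $M=c_h$. Note that $c_g$ is even for $g\ge1$.

We use $Z$ for a sum of $N$ independent uniform signs and $\Phi$ for the standard normal distribution function. Sperner's theorem states that a family of subsets of an $\ell$-set, none containing another, has at most $\binom{\ell}{\lfloor\ell/2\rfloor}$ members. All proofs are in Appendix A.

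### 2.2 We compare encoded ensembles with the ideal ensemble

Fix the input and time step of the denoiser. Let $F(S,\omega)$ be the output of a model trained on $S\subseteq X$ with training noise $\omega$. We call $F$ the *learner*, and assume as in [1] that $\|F\|_\infty\le C$. Write $\bar F(S)=\mathbb E_\omega F(S,\omega)$. For a uniformly random $S\subseteq X$, the ideal ensemble and its counterfactual without $x\in X$ are

$$f_e=\mathbb E[\bar F(S)],\qquad f_e^{-x}=\mathbb E[\bar F(S)\mid x\notin S].$$

An *assignment* is a random choice of codes $v_x\in\{-1,1\}^n$, one for each $x\in X$. Model $i$ is trained on $S_i=\{x:v_x(i)=1\}$ with its own independent noise $\omega_i$. The encoded ensemble $\hat f_e$ averages all $n$ outputs. The ablated ensemble $\hat f_e^{-x}$ averages those with $x\notin S_i$.

An assignment is *valid* if, with probability one, for all distinct $x,x'$ some split contains $x'$ but not $x$. This is the survival guarantee of [1]. An assignment is *balanced* if its codes are always distinct elements of $W_h$. Balanced assignments are valid, so by Sperner's theorem a valid assignment exists exactly when $N\le M$.

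### 2.3 Randomly signed codes remove the bias

The set $W_h$ consists of $M/2$ pairs $\{v,-v\}$. If $N\le M/2$, give the training points distinct pairs uniformly at random. Then let each point choose one member of its pair by an independent fair coin. We call this the *signed assignment*.

It is balanced however the coins fall. Given the pairs, each point enters $S_i$ independently with probability $1/2$, so every split is exactly uniform.

### 2.4 The optimal bias is a binomial tail

When $N>M/2$, some pairs must be used twice. Choosing the $M-N$ unused codes at random then concentrates the split sizes too tightly around $N/2$. We instead choose the unused codes so that they reinforce one another and restore the missing fluctuations. This leads to two conclusions:

1. Every split of size between $N-M/2$ and $M/2$ can be given at least its ideal probability $2^{-N}$.
2. No valid assignment produces a split of any other size.

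The ideal probability of the excluded sizes is

$$\tau=\Pr(|Z|>M-N)=2^{1-N}\sum_{j>M/2}\binom Nj ,$$

which is zero if and only if $N\le M/2$.

**Theorem 1.** *Let $n=2h$ and $2\le N\le M=\binom nh$.*

1. *If $N\le M/2$, or if $n\ge16$, there is a balanced assignment such that for every learner bounded by $C$ and every $x\in X$,*
$$\|\mathbb E[\hat f_e]-f_e\|_\infty\le 2C\tau,\qquad \|\mathbb E[\hat f_e^{-x}]-f_e^{-x}\|_\infty\le 2C\tau .$$
2. *There is a learner bounded by $C$ for which both quantities equal $2C\tau$ under every valid assignment, balanced or not, and for every $x\in X$.*

With the learner of Statement 2, all members of a valid ensemble return the same output. The bound therefore cannot be evaded by a weighted mean or a median.

### 2.5 Guaranteed survival costs at most one model in variance

Unbiasedness alone does not control the error of a single trained ensemble. Fix one output coordinate. Let $\sigma^2$ be the variance of $F(S,\omega)$ for uniform $S$, and let $\sigma_{-x}^2$ be its variance given $x\notin S$. An average over $\ell$ independent splits has mean squared error $\sigma^2/\ell$.

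**Theorem 2.** *If $n=2h\ge10$ and $N<M/2$, the signed assignment satisfies, in each output coordinate and for each $x\in X$,*

$$\mathbb E[(\hat f_e-f_e)^2]\le\frac{\sigma^2}{n-1},\qquad \mathbb E[(\hat f_e^{-x}-f_e^{-x})^2]\le\frac{\sigma_{-x}^2}{h-1}.$$

### 2.6 Random labels allow unbiased ablation of several points

Replacing signs by labels handles groups of points and other inclusion probabilities. The code below comes from the standard random construction of independent and cover-free families [13, 14]. The labels supply the unbiasedness.

**Theorem 3.** *Let $1\le k<N$ and $q\ge2$ be integers, and let $n>(k+1)q(1-1/q)^{-k}\ln(qN)$. There is an assignment such that for every $T\subseteq X$ with $|T|\le k$:*

1. *With probability one, every point outside $T$ lies in a split disjoint from $T$.*
2. *The average of the models whose splits avoid $T$ has expectation $\mathbb E[\bar F(S)\mid S\cap T=\emptyset]$, where $S$ contains each point independently with probability $1/q$.*

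The choice $q=2$ gives the ideal ensemble of Section 2.2. With $q=k+1$, any $n\ge e(k+1)^2\ln((k+1)N)$ suffices.

## 3 Results

### 3.1 No analysis of the uniform assignment can match Theorem 1

The uniform assignment has worst-case bias at least $C(N-1)/(e(M-1))$. A lower bound of this order goes back to Ehm [4], and Appendix A.4 gives a short proof. Changing the assignment is therefore necessary. Table 1 evaluates the bounds at the ensemble sizes trained in [1].

**Table 1.** Worst-case bias of the full ensemble, in units of $C$.

| Dataset | $N$ | $n$ | Upper bound of [1] | Uniform assignment | Theorem 1 |
|---|---|---|---|---|---|
| MNIST | 10000 | 16 | does not apply | $\ge0.28$ | $<10^{-178}$ |
| CIFAR-10 | 60000 | 20 | $5.4\times10^4$ | $\ge0.11$ | $0$ |
| CelebA | 202599 | 24 | $4.2\times10^4$ | $\ge0.027$ | $0$ |

### 3.2 A surplus of order $\sqrt N$ codes decides the bias

Hoeffding's inequality gives $2C\tau\le4C\exp(-(M-N)^2/(2N))$. For $n\ge16$ and $0<\varepsilon<1$, bias at most $\varepsilon C$ is thus achievable once

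$$M\ge N+\sqrt{2N\ln(4/\varepsilon)}.$$

By comparison, the bound of [1] needs $M$ of order $N^2/\varepsilon$, and the uniform assignment itself needs order $N/\varepsilon$.

The scale $\sqrt N$ is sharp. If $N\to\infty$ and $(M-N)/\sqrt N\to\lambda$, the central limit theorem shows that the optimal bias tends to $4C\Phi(-\lambda)$. Finally, since $c_{h+1}\ge3c_h$, adding two models to any valid ensemble of even size always permits zero bias.

## 4 Discussion

We identified the exact cost in bias of guaranteeing that an ablation removes only its target. For even $n\ge16$, the only obstruction is that a split can neither contain nor omit more than $M/2$ points. All other bias can be eliminated through the choice of codes, without changing how models are trained or averaged.

### 4.1 Limitations and Future work

For $n\le14$ and $N>M/2$ we prove only the lower bound. Like the bias bounds of [1], Theorem 1 concerns even $n$ and the denoiser at a fixed input. It does not bound the error in a final generated sample. Our assignment for $N>M/2$ is designed for bias alone, and Theorem 2 does not cover it. Controlling bias and variance together in that range is a natural next step. We do not claim that the ensemble size in Theorem 3 is optimal.

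### 4.2 Statement on Broader Impact

Attribution may inform decisions about credit and consent. Our results remove one systematic source of error from it. Sampling error remains, and should be taken into account before a small measured influence is treated as evidence.

# Appendix

## A Proofs

### A.1 Theorem 1

Call $S\subseteq X$ *central* if $\big|2|S|-N\big|\le M-N$, or equivalently $N-M/2\le|S|\le M/2$. A uniform subset is central with probability $1-\tau$, and complementation preserves centrality.

#### Statement 1

**Step 1: reduction to split sizes.** Take a balanced assignment. Let $I$ be an independent uniform index in $\{1,\dots,n\}$, and let $\pi$ be the law of $S_I$. Exactly $h$ models omit $x$, so

$$\mathbb E[\hat f_e]-f_e=\sum_S(\pi(S)-2^{-N})\bar F(S),\qquad \mathbb E[\hat f_e^{-x}]-f_e^{-x}=2\sum_{S\not\ni x}(\pi(S)-2^{-N})\bar F(S).$$

If $\pi$ is invariant under complementation, both expressions have norm at most $C\sum_S|\pi(S)-2^{-N}|$. If also $\pi(S)\ge2^{-N}$ for all central $S$, then

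$$\sum_S|\pi(S)-2^{-N}|=2\sum_S\max(0,2^{-N}-\pi(S))\le2\tau .$$

It suffices to arrange these two properties. For $N\le M/2$ the signed assignment does so, because $\pi$ is uniform.

From now on let $h\ge8$ and $D=M-N<M/2$. Note that $D\equiv N\pmod 2$. Put

$$\Lambda=\{z\in\mathbb Z:0\le z\le D,\ z\equiv D \ (\mathrm{mod}\ 2)\},\qquad p(z)=\Pr(|Z|=z).$$

Call $s\in\mathbb Z^n$ *attainable* if it is a sum of $D$ distinct elements of $W_h$. We will construct a random attainable $s$ with

$$\Pr(|s_I|=z)\ge p(z)\quad\text{for all }z\in\Lambda. \tag{1}$$

Given such an $s$, choose $D$ distinct codes with sum $s$, and negate all of them with probability $1/2$. Leave these codes unused, and assign the other $N$ codes by a uniformly random bijection. The elements of $W_h$ sum to zero, so $2|S_i|-N=\pm s_i$ with a uniform sign. Hence $\pi(S)$ depends only on $\big|2|S|-N\big|$, and (1) gives $\pi(S)\ge2^{-N}$ on central sets.

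For $D=0$, the vector $s=0$ satisfies (1). We may thus assume $D\ge1$.

**Step 2: a supply of attainable vectors.** A vector $s$ *majorizes* $t$ if they have the same total and, for each $j$, the $j$ largest entries of $s$ sum to at least those of $t$. The next lemma is known [11, Section 6], and we include its proof.

**Lemma 1.** *If $s$ is attainable and $s_i>s_j$, then lowering $s_i$ by 2 and raising $s_j$ by 2 gives an attainable vector. Every integer vector $t$ majorized by $s$, with all entries congruent to $D$ modulo 2, is attainable.*

*Proof.* Among $D$ codes with sum $s$, more have the pattern $(1,-1)$ at positions $(i,j)$ than the pattern $(-1,1)$. So some code of the first kind becomes a code outside the set when these positions are swapped. Replacing it by the swapped code performs the transfer.

Attainability is invariant under permuting coordinates, so sort $s$ and $t$ in decreasing order. Every prefix sum of $s$ is then at least that of $t$. If $s\ne t$, let $j$ be the first index with $s_j<t_j$, and choose $i<j$ with $s_i>t_i$. Then $s_i>t_i\ge t_j>s_j$, so we may transfer from $i$ to $j$. The prefix sums ending at $i,\dots,j-1$ exceeded those of $t$ by at least 2, so the prefix inequalities persist. The distance $\|s-t\|_1$ decreases, and repeating the step reaches $t$. ∎

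Define the *score* of $v\in W_g$ as the mean of its first $g$ entries. Exactly $\binom gj^2$ codes have score $1-2j/g$. For $0\le d\le c_g$, let $b_g(d)$ be the sum of the $d$ largest scores.

The sequence $b_g$ is concave, with $b_g(0)=0$, $b_g(1)=1$ and $b_g(c_g-d)=b_g(d)$. In particular it is nondecreasing up to $c_g/2$. For $r<g/2$, the identity $\binom gj^2(1-2j/g)=\binom{g-1}{j}^2-\binom{g-1}{j-1}^2$ gives

$$b_g(d_{g,r})=\binom{g-1}{r}^2,\qquad\text{where } d_{g,r}=\sum_{j\le r}\binom gj^2. \tag{2}$$

The first $d_{g,r}$ scores are at least $1-2r/g$. Therefore

$$b_g(d)\ge\min\left\{\Big(1-\frac{2r}{g}\Big)d,\ \binom{g-1}{r}^2\right\}\qquad\text{for }d\le c_g/2. \tag{3}$$

**Lemma 2.** *Let $0\le m<h$, $g=h-m$, $D\le c_g$ and $b=b_g(D)$. Suppose $t\in\Lambda^h$ and, for $m\le j\le h$, its $j$ largest entries sum to at most $mD+(j-m)b$. Then $(t,-t)$ is attainable.*

*Proof.* Take the $D$ codes of highest score in $W_g$. Prefix each with $m$ entries $1$ and append $m$ entries $-1$. Their sum is attainable, and has consecutive blocks of lengths $m,g,g,m$ with means $D,b,-b,-D$. It majorizes the vector $u$ obtained by replacing every entry with the mean of its block.

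Since $0\le b\le D$ and $0\le t_i\le D$, the hypothesis gives the majorization inequalities between $u$ and $(t,-t)$ for $j\le h$. In both vectors the $j$ largest entries have the same sum as the $n-j$ largest, which gives the rest. Now apply Lemma 1. ∎

**Step 3: few unused codes.** Here we pair large entries antithetically.

**Lemma 3.** *Let $1\le m<h/2$, $g=h-m$, $D\le c_g$ and $b=b_g(D)$. If*

$$\alpha:=2\Pr(b-2<Z\le D)\le 2m/h,$$

*then (1) can be satisfied.*

*Proof.* We have $0\le b\le D$. If $D$ is odd, then $1\le D\le c_g-1$ and so $b\ge1$. Hence $\Lambda$ has a unique element $b'$ in $(b-2,b]$.

On $\{b',b'+2,\dots,D\}$ the weights $2\Pr(Z=z)$ are nonincreasing, are at least $p(z)$, and sum to $\alpha$. After normalization they form a mixture of uniform distributions on sets $\{b',b'+2,\dots,R\}$ with $R\le D$. Draw $R$ from the mixing distribution, draw $z$ uniformly from its set, and put $z'=b'+R-z$. Both $z$ and $z'$ have the normalized law, and

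$$(z-b')+(z'-b')\le D-b'.$$

Independently draw $y\in\Lambda$, giving probability $p(y)/(1-\alpha)$ to each $y<b'$ and the remaining probability to $b'$. This is possible: if $b'>0$ then $\alpha+\sum_{y<b'}p(y)=\Pr(|Z|\le D)\le1$, and if $b'=0$ there is no $y<b'$.

With probability $\alpha h/(2m)$, let $t$ consist of $m$ copies of $z$, $m$ copies of $z'$ and $h-2m$ copies of $y$. Otherwise let $t$ consist of $h$ copies of $y$. In either case its $j$ largest entries sum to at most $jb'+m(D-b')$, which is at most $mD+(j-m)b$ for $j\ge m$. So $s=(t,-t)$ is attainable by Lemma 2.

A uniformly chosen entry of $t$ is one of the copies of $z$ or $z'$ with probability $\alpha$, and is a copy of $y$ otherwise. This gives (1). ∎

**Step 4: many unused codes.** Here we produce the rare large values one coordinate at a time.

**Lemma 4.** *If $b:=b_h(D)\ge2.02\sqrt{(N+1)\ln(n-1)}$, then (1) can be satisfied.*

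*Proof.* For $n\ge16$ we have $M\ge12870$ and $M\ge\binom n3\ge2(n-1)^2$. Since $b^2\ge4N>2M$, it follows that $b\ge\max\{60,2(n-1)\}$.

For $y\in\Lambda$ with $y\le b$, Lemma 2 with $m=0$ gives an attainable vector $s^{(y)}$ whose entries all have absolute value $y$.

For $z\in\Lambda$ with $z>b$, choose $(D+z)/2$ codes starting with $1$ and $(D-z)/2$ starting with $-1$. This is possible since $D<M/2$. Whenever two of the last $n-1$ coordinates of their sum differ by more than 2, apply a transfer from Lemma 1. Each transfer lowers the sum of squares, so the process stops. The result $s^{(z)}$ has first entry $z$. Its other entries differ by at most 2 and have mean $-z/(n-1)\le-2$, so they are negative. For $y\in\Lambda$, the number of them equal to $-y$ is

$$k_z(y)=\max\{0,\ n-1-|z-(n-1)y|/2\}.$$

Consequently $\sum_z k_z(y)\le(n-1)^2$. Also, $k_z(y)>0$ implies $0<y<z/(n-1)+2\le z/10$.

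For $0\le j\le N-2$ of the same parity as $N$, the inequality $(1-u)/(1+u)\le e^{-2u}$ with $u=(j+1)/(N+1)$ gives

$$\frac{\Pr(Z=j+2)}{\Pr(Z=j)}=\frac{N-j}{N+j+2}\le\exp\left(-\frac{(j+2)^2-j^2}{2(N+1)}\right).$$

Thus, whenever $k_z(y)>0$,

$$\frac{p(z)}{p(y)}\le\exp\left(-\frac{0.99\,b^2}{2(N+1)}\right)\le\frac1{(n-1)^2}.$$

It follows that $\sum_{z>b}k_z(y)p(z)\le p(y)$, where sums run over $\Lambda$. Define weights in decreasing order of $y\in\Lambda$ by

$$w(y)=p(y)-\sum_{z>b}k_z(y)w(z).$$

Only $z>y$ contribute, and induction gives $0\le w(y)\le p(y)$.

Give $s^{(y)}$ probability $w(y)$ for $y\le b$, and give $s^{(z)}$ probability $nw(z)$ for $z>b$. For each $y\in\Lambda$, the resulting mass of the event $|s_I|=y$ is $w(y)+\sum_{z>b}k_z(y)w(z)=p(y)$. The total probability assigned is therefore $\sum_{y\in\Lambda}p(y)\le1$. Put the remainder on any attainable vector. ∎

**Step 5: the two constructions cover every $D$.** Hipp and Mattner [15] proved that

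$$\sup_u|\Pr(Z\le u)-\Phi(u/\sqrt N)|\le(2\pi N)^{-1/2}.$$

We use the weaker bound $1/(2\sqrt N)$. Since $\Phi'<0.4$, the quantity in Lemma 3 satisfies

$$\alpha\le2\Phi(D/\sqrt N)-2\Phi(b/\sqrt N)+3.6/\sqrt N.$$

For $0<\beta<1$ let $\psi(\beta)=\max_{u\ge0}\,(2\Phi(u)-2\Phi(\beta u))$. If $b\ge\min\{\beta D,\gamma\sqrt M\}$ with $\gamma>0$, then

$$\alpha\le\max\{\psi(\beta),\,2\Phi(-\gamma)\}+3.6/\sqrt N. \tag{4}$$

Differentiation places the maximum defining $\psi$ at $u^2=2\ln(1/\beta)/(1-\beta^2)$. Evaluating there gives

$$\psi(1/3)<0.485,\quad\psi(3/8)<0.441,\quad\psi(4/9)<0.373,\quad\psi(1/2)<0.323.$$

For $\gamma=0.74,\ 0.9,\ 0.93,\ 1$, the value $2\Phi(-\gamma)$ is below $0.460,\ 0.369,\ 0.353,\ 0.318$, respectively.

*Case $8\le h\le11$.* Take $m=2$, $g=h-2$ and the parameters in Table 2. Values of $b_g$ follow from (2), linear interpolation and symmetry. For example, $b_6(710)=b_6(214)=25+177/3=84$.

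**Table 2.** Parameters for $8\le h\le11$.

| $h$ | 8 | 9 | 10 | 11 |
|---|---|---|---|---|
| $M$ | 12870 | 48620 | 184756 | 705432 |
| $D_0$ | 710 | 1378 | 3000 | 6000 |
| $d_{g,2}$ | 262 | 491 | 849 | 1378 |
| $b_g(d_{g,2})$ | 100 | 225 | 441 | 784 |
| $\min\{b_g(d_{g,2}),b_g(D_0)\}$ | 84 | 225 | 441 | 784 |
| $\beta$ | 3/8 | 4/9 | 1/2 | 1/2 |
| $\gamma$ | 0.74 | 1 | 1 | 0.93 |
| Upper bound on (4) for $D\le D_0$ | 0.493 | 0.390 | 0.332 | 0.358 |
| $\lfloor b_h(D_0)\rfloor$ | 371 | 784 | 1645 | 3321 |
| $\lceil2.02\sqrt{(M-D_0)\ln(n-1)}\rceil$ | 367 | 740 | 1478 | 2948 |

By concavity, $b_g(D)\ge\beta D$ for $D\le d_{g,2}$, and $b_g(D)\ge\gamma\sqrt M$ for $d_{g,2}\le D\le D_0$. So for $D\le D_0$ we may use (4) with $N\ge M-D_0$. The tabulated bound is below $4/h$, and Lemma 3 applies.

For $D>D_0$ we have $b_h(D)\ge b_h(D_0)$ and $N+1\le M-D_0$. The last two rows show that Lemma 4 applies.

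*Case $h\ge12$.* Take $m=\lceil h/4\rceil$ and $g=h-m$. Put

$$A_h=\binom{g-1}{\lfloor g/3\rfloor}^2,\quad B_h=\min\left\{\frac{c_g}4,\binom{h-1}{\lfloor h/4\rfloor}^2\right\},\quad L_h=2.02\sqrt{M\ln(n-1)}.$$

We claim that $A_h\ge0.9\sqrt M$ and $B_h\ge L_h$. Table 3 verifies four base cases.

**Table 3.** Base cases for $h\ge12$.

| $h$ | $A_h$ | Upper bound on $\sqrt M$ | $B_h$ | Upper bound on $L_h$ |
|---|---|---|---|---|
| 12 | 3136 | 1645 | 12155 | 5900 |
| 13 | 3136 | 3225 | 12155 | 11700 |
| 14 | 7056 | 6334 | 46189 | 23300 |
| 15 | 14400 | 12455 | 132496 | 46200 |

Raising $h$ by 4 raises $g$ by 3. We have $3\le c_{j+1}/c_j<4$ for $j\ge1$. For $a\ge2r+1$, Vandermonde's identity gives

$$\binom{a+j}{r+1}\ge\binom a{r+1}+j\binom ar\ge(j+1)\binom ar .$$

Hence $A_h$ grows by a factor of at least 16, and $B_h$ by at least 25. Meanwhile $\sqrt M$ grows by less than 16, and $L_h$ by less than $16\sqrt{\ln31/\ln23}<17$. The claim follows by induction.

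If $D\le c_g/2$, then (3) gives $b_g(D)\ge\min\{D/3,0.9\sqrt M\}$. Since $N>10^6$, inequality (4) gives $\alpha<0.489<2m/h$, and Lemma 3 applies.

If $D>c_g/2$, then (3) for $b_h$ with $r=\lfloor h/4\rfloor$ gives $b_h(D)\ge B_h\ge L_h$. Since $N+1\le M$, Lemma 4 applies.

Thus (1) can always be satisfied, which proves Statement 1. ∎

#### Statement 2

Identify each point with the set of models that see it. Under a valid assignment, none of these sets contains another. The points of $S_i$ agree at position $i$, so their sets remain incomparable when that position is deleted. Sperner's theorem gives $|S_i|\le\binom{n-1}{h-1}=M/2$. The same argument applies to $X\setminus S_i$. Hence every split is central with probability one.

Let every coordinate of $F(S,\omega)$ equal $C$ when $S$ is central and $-C$ otherwise. Every trained model outputs $C$, so $\hat f_e=\hat f_e^{-x}=C$. On the other hand, $f_e=C(1-2\tau)$. Complementation preserves $F$ and exchanges the events $x\in S$ and $x\notin S$, so also $f_e^{-x}=C(1-2\tau)$. Both biases equal $2C\tau$. ∎

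### A.2 Theorem 2

We first bound products of signs drawn without replacement, using the classical recurrence for Krawtchouk polynomials.

**Lemma 5.** *An urn holds $Q\ge6$ signs with mean $\mu\in[-1/4,0]$, and an even number of them are negative. For $1\le k\le Q-1$, the expected product $\rho_k$ of $k$ draws without replacement is at most $\max\{\mu^2,1/(Q-1)\}$.*

*Proof.* The product of all the signs is 1, so $\rho_{Q-1}=\rho_1=\mu\le0$. Now let $2\le k\le Q-2$, and let $a$ be the number of negative signs. Then $\rho_k=\mathbb E(-1)^{|K\cap A|}$ for independent uniform subsets $K,A$ of a $Q$-set, of sizes $k$ and $a$. This expression is symmetric in $k$ and $a$. Complementing either set preserves its absolute value.

Let $u\le w$ be the numbers $\min\{k,Q-k\}$ and $Q-a$ in increasing order. Then $2\le u\le w\le Q/2$, and $\nu:=1-2w/Q$ lies in $[0,|\mu|]$. We have $|\rho_k|=|\eta_u|$, where $\eta_j$ is the expected product of $j$ draws from an urn with $w$ negative signs.

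The generating function $G(\xi)=\sum_j\binom Qj\eta_j\xi^j=(1-\xi)^w(1+\xi)^{Q-w}$ satisfies $(1-\xi^2)G'=(Q-2w-Q\xi)G$. Comparing coefficients gives

$$(Q-j)\eta_{j+1}=(Q-2w)\eta_j-j\eta_{j-1}.$$

From $\eta_0=1$ and $\eta_1=\nu$ we obtain

$$\eta_2=\nu^2-\frac{1-\nu^2}{Q-1},\qquad\eta_3=\nu^3-\frac{\nu(1-\nu^2)(3Q-2)}{(Q-1)(Q-2)}.$$

Both lie in $[-1/(Q-1),\mu^2]$, since $\nu\le1/4$ and $Q\ge6$. For $j\le w$ we have $(Q-2w)+j\le Q-j$, so $|\eta_{j+1}|\le\max\{|\eta_j|,|\eta_{j-1}|\}$. Induction bounds $|\eta_u|$ as required. ∎

Put $P=M/2$. We have $P-1\ge(n-1)^2$: this holds at $n=10$, where $P=126$, and $P$ at least triples when $n$ increases by 2.

Identify a subset with its sign vector $\epsilon\in\{-1,1\}^X$, and expand $\bar F=\sum_{T\subseteq X}a_T\prod_{x\in T}\epsilon_x$. Then $\sum_{T\ne\emptyset}a_T^2=\operatorname{Var}\bar F\le\sigma^2$. For $i\ne j$, the independent coins cancel all cross terms between different sets $T$. As the training noises are independent,

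$$\operatorname{Cov}\big(F(S_i,\omega_i),F(S_j,\omega_j)\big)=\sum_{T\ne\emptyset}a_T^2\ \mathbb E\prod_{x\in T}v_x(i)v_x(j).$$

The sign $v(i)v(j)$ depends only on the pair $\{v,-v\}$. Over the $P$ pairs it has mean $-1/(n-1)$, and it is negative for an even number $c_{h-1}$ of them. Since $|T|\le P-1$, Lemma 5 bounds the covariance by $\sigma^2/(n-1)^2$. Each model has mean $f_e$ and variance $\sigma^2$, so

$$\mathbb E[(\hat f_e-f_e)^2]\le\frac{\sigma^2}{n}+\frac{n-1}{n}\cdot\frac{\sigma^2}{(n-1)^2}=\frac{\sigma^2}{n-1}.$$

For the ablated ensemble, condition on $v_x$. Each of the $h$ surviving splits is uniform over subsets of $X\setminus\{x\}$. Its model therefore has mean $f_e^{-x}$ and variance $\sigma_{-x}^2$.

For two survivors $i,j$ we have $v_x(i)v_x(j)=1$, so the urn loses one positive sign. Its size is now $Q=P-1$, and its mean is

$$\mu=-\frac{P+n-1}{(n-1)(P-1)}\ge-\frac1{h-1}\ge-\frac14 .$$

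The first inequality is equivalent to $P\ge n-1$. Also $N-1\le Q-1$ and $Q-1\ge(h-1)^2$. Expanding over $X\setminus\{x\}$ and applying Lemma 5 bounds each covariance by $\sigma_{-x}^2/(h-1)^2$. The conditional mean squared error is thus at most $\sigma_{-x}^2/(h-1)$. Averaging over $v_x$ completes the proof. ∎

### A.3 Theorem 3

Choose words $u_x\in\{1,\dots,q\}^n$ independently and uniformly. Fix a set $T$ of size $k$, a point $x\notin T$, and labels $\ell_y\in\{1,\dots,q\}$ for $y\in T\cup\{x\}$. Call position $i$ *separating* if $u_x(i)=\ell_x$ and $u_y(i)\ne\ell_y$ for all $y\in T$. The probability that no position is separating is at most

$$\exp\big(-nq^{-1}(1-1/q)^k\big)<(qN)^{-(k+1)}.$$

There are at most $(qN)^{k+1}$ choices of points and labels. By a union bound, we can fix words for which every choice has a separating position.

Now draw all labels independently and uniformly, and set $S_i=\{x:u_x(i)=\ell_x\}$. Statement 1 holds for every outcome when $|T|=k$. A smaller $T$ can be extended to size $k$ while avoiding any given $x\notin T$, so it holds in general.

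Condition on the labels of $T$. They determine which models survive, and at least one does by Statement 1. Each surviving split contains the points outside $T$ independently with probability $1/q$. Every surviving model therefore has conditional mean $\mathbb E[\bar F(S)\mid S\cap T=\emptyset]$, and so does their average. ∎

### A.4 The lower bound in Section 3.1

Take $F(S,\omega)=C\cos(\theta(2|S|-N))$, where $\theta\in(0,\pi/2]$ and $\sin^2\theta=2/N$. Then $f_e=C\cos^N\theta$.

Under the uniform assignment, the signs defining a split are $N$ draws without replacement from $M/2$ signs of each kind. Reading coefficients of $(1-\xi^2)^{M/2}$ shows that a product of $2j$ draws has expectation $(-1)^j\binom{M/2}{j}/\binom{M}{2j}$. Taking the real part of $\prod_x(\cos\theta+\mathrm i\,\epsilon_x\sin\theta)$ gives

$$\mathbb E[\hat f_e]-f_e=C\sum_{1\le j\le N/2}\binom N{2j}\frac{\binom{M/2}{j}}{\binom M{2j}}\cos^{N-2j}\theta\,\sin^{2j}\theta .$$

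Every term is nonnegative. With the convention $0^0=1$, the term $j=1$ equals

$$C\,\frac{N-1}{M-1}\Big(1-\frac2N\Big)^{(N-2)/2}\ge\frac{C(N-1)}{e(M-1)}.\qquad ∎$$
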